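\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}
\title{The critical step size for interpolation with $L$-splines of order $4$ with complex frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interpolation with $L$-splines of order $4$ takes $O(n)$ operations whenever a certain tridiagonal matrix is invertible. We determine how large the steps of the mesh may be when $L$ has arbitrary constant complex coefficients. Let $W$ be the largest difference between the imaginary parts of the frequencies, and let $C_*=4.911\ldots$ be the least positive root of $\tan(C/2)=-C/6$. Clamped interpolation is uniquely solvable on every mesh with steps at most $C_*/W$, whatever the real parts of the frequencies. The same holds for natural interpolation if, in addition, the first and the last step are at most $\pi/W$. Examples show that $C_*$ cannot be increased in either statement.
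\end{abstract}

\section{Introduction}

Splines built from exponentials are suited to data which grow, decay or oscillate at known rates. Unlike cubic splines, they may fail to interpolate when the knots are far apart. The purpose of this paper is to find the step size at which this failure begins.

Let us fix the notation. For $\Lambda=(\lambda_0,\dots,\lambda_3)\in\mathbb C^4$ put $L(z)=\prod_{j=0}^3(z-\lambda_j)$ and
\[
L=L\Big(\frac d{dt}\Big),\qquad L_1=\Big(\frac d{dt}-\lambda_0\Big)\Big(\frac d{dt}-\lambda_1\Big),\qquad
W=\max_{j,k}|\Im(\lambda_j-\lambda_k)|.
\]
Let $t_1<\dots<t_n$, $n\ge3$, be knots with steps $h_j=t_{j+1}-t_j$. An $L$-spline is a function $g\in C^2[t_1,t_n]$ with $Lg=0$ between the knots. In the \emph{clamped problem} one prescribes all values $g(t_j)$ together with $g'(t_1)$ and $g'(t_n)$. In the \emph{natural problem} one prescribes the values $g(t_j)$ and requires $L_1g(t_1)=L_1g(t_n)=0$.

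Kounchev, Render and Tsachev \cite{KRT} reduced the natural problem to a system $R\gamma=Q^T\mathbf g$ for the numbers $\gamma_j=L_1g(t_j)$, with a tridiagonal matrix $R$. The reduction is valid for every $\Lambda\in\mathbb C^4$ under the condition
\begin{equation}\label{cond}
h_j\max\{|\Im(\lambda_1-\lambda_0)|,|\Im(\lambda_3-\lambda_2)|\}<2\pi\qquad(1\le j\le n-1),
\end{equation}
and then the natural problem is uniquely solvable exactly when $R$ is invertible. Invertibility is obtained in \cite{KRT} from diagonal dominance. This is done for several special families, and for all $\Lambda$ with conjugation invariant pairs $(\lambda_0,\lambda_1)$, $(\lambda_2,\lambda_3)$ when the steps are below an unspecified bound depending on $\Lambda$. The clamped problem for $(d^2/dt^2-\xi^2)^2$, $\xi$ real, is treated by the same method in \cite{KRST}.

Other existence theorems also use a special structure: real Chebyshev systems \cite[Chapter 9]{Sch}, operators of the form $K^*K$ and their piecewise versions \cite{SV,ADL}, or equidistant knots \cite{Tz}. We are not aware of a published sharp step bound for general complex $\Lambda$ and general knots.

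Let $x_*=2.4556\ldots$ be the least positive zero of $3\sin x+x\cos x$, and put
\[
C_*=2x_*=4.911\ldots.
\]
Our main results are the following.

\begin{theorem}\label{main}
Let $\Lambda\in\mathbb C^4$ and suppose that $Wh_j\le C_*$ for $j=1,\dots,n-1$.

a) The clamped problem is uniquely solvable.

b) If also $Wh_1\le\pi$ and $Wh_{n-1}\le\pi$, then $R$ is invertible.

c) If all $\lambda_j$ have the same real part and $Wh_j<C_*$ for all $j$, then $R$ is invertible without a further condition on $h_1$ and $h_{n-1}$.
\end{theorem}

\begin{theorem}\label{sharp}
Let $\Lambda=(0,0,0,iW)$ with $W>0$, let $C_*<C<2\pi$ and $0<h_0\le\pi/W$. Then the following holds for all sufficiently large $n$.

a) There is an equidistant mesh with $n$ knots and step $h$, $C_*<Wh<C$, on which neither the clamped nor the natural problem is uniquely solvable.

b) There is $h$ with $C_*<Wh<C$ such that $R$ is singular for the mesh with $n$ knots and steps $h_0,h,\dots,h,h_0$.
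\end{theorem}

So $C_*$ is the best constant in each part of Theorem \ref{main}, and condition (\ref{cond}) does not ensure that $R$ is invertible. In the cases b) and c) of Theorem \ref{main}, Gaussian elimination with partial pivoting computes the natural spline in $O(n)$ operations, although $R$ need not be diagonally dominant. We do not know whether the extra condition on the two end steps in b) can be dropped for every $\Lambda$.

The paper is arranged as follows. In Section 2 we describe the $L$-splines which vanish at the knots by products of $2\times2$ matrices. Section 3 contains an integral inequality with the constant $C_*$. In Section 4 we treat frequencies lying on two horizontal lines by finding a quantity which increases from knot to knot. For polynomial splines arguments of this kind go back to Birkhoff and de Boor \cite{BB,dB}. In Section 5 we pass to all frequencies by a version of Bochner's tube theorem \cite{Bo}. In Section 6 we prove Theorem \ref{sharp} and compute the critical step for a class of individual operators.

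\section{The fundamental function and the matrix $T$}

Let $\Phi=\Phi_\Lambda$ be the solution of $L\Phi=0$ with $\Phi(0)=\Phi'(0)=\Phi''(0)=0$ and $\Phi'''(0)=1$. The $L$-splines have the basis
\begin{equation}\label{basis}
\Phi^{(k)}(t-t_1)\quad(0\le k\le3),\qquad \Phi\big((t-t_j)_+\big)\quad(2\le j\le n-1).
\end{equation}
Both problems impose $n+2$ conditions on this space of dimension $n+2$. Hence each is uniquely solvable if and only if its homogeneous version has only the zero solution. We write
\[
A=\lambda_0+\dots+\lambda_3,\quad a=\frac{\lambda_1-\lambda_0}2,\quad b=\frac{\lambda_3-\lambda_2}2,\quad c=\frac{\lambda_2+\lambda_3-\lambda_0-\lambda_1}2 .
\]
At a zero $t$ of $g$ we define
\[
V_g(t)=\begin{pmatrix}g'(t)\\ g''(t)-\frac A2g'(t)\end{pmatrix},\qquad
J_g(t)=\Big(g''(t)-\frac A2g'(t)\Big)\overline{g'(t)} .
\]
The homogeneous end conditions say that $V_g(t_1)$ and $V_g(t_n)$ lie on the line $\mathbb Cv$, where $v=(0,1)^T$ in the clamped case and $v=(1,-c)^T$ in the natural case.

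Multiplying $g$ by $e^{\kappa t}$, $\kappa\in\mathbb C$, adds $\kappa$ to every frequency. We call this a \emph{shift}. It leaves $a,b,c,W$ unchanged, multiplies $V_g(t)$ by $e^{\kappa t}$, and multiplies $J_g(t)$ by $|e^{\kappa t}|^2$. Unique solvability and the hypotheses of Theorem \ref{main} are invariant under shifts, complex conjugation, dilations, and the reflection $t\mapsto-t$, which replaces $\Lambda$ by $-\Lambda$.

We shall use the following shift invariant functions:
\[
Y(x)=e^{-Ax/2}\big(\Phi'(x)^2-\Phi(x)\Phi''(x)\big),\qquad
T(x)=\begin{pmatrix}Y'(x)&Y(x)\\Y''(x)&Y'(x)\end{pmatrix},
\]
\[
G=Y'-cY,\qquad P(x)=\frac{\sinh ax}{a}\cdot\frac{\sinh bx}{b},
\]
where $(\sinh ax)/a$ means $x$ if $a=0$.

\begin{proposition}\label{transfer}
a) Let $h>0$ and $v\in\mathbb C^2$ satisfy $T(h)v\ne0$. Then $g\mapsto V_g(h)$ maps the space of solutions of
\[
Lg=0,\qquad g(0)=g(h)=0,\qquad V_g(0)\in\mathbb Cv
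\]
bijectively onto the line $\mathbb C\,T(h)v$.

b) We have $G'+cG=Y''-c^2Y=P$ and $Y(0)=Y'(0)=0$.
\end{proposition}

\begin{proof}
After a shift we may assume $A=0$, so that $\Phi^{(4)}(0)=0$. Let $v=(p,q)^T$ and $k=p\Phi''+q\Phi'$. Then $k(0)=0$ and $V_k(0)=v$, so $\Phi$ and $k$ span the solutions with $g(0)=0$ and $V_g(0)\in\mathbb Cv$. Their Wronskian is
\[
u=\Phi'k-\Phi k'=pY'+qY .
\]
The function $g_0(t)=k(h)\Phi(t)-\Phi(h)k(t)$ vanishes at $h$, and
\[
V_{g_0}(h)=(u(h),u'(h))^T=T(h)v\neq0.
\]
In particular $k(h)$ and $\Phi(h)$ are not both zero, so $g_0$ spans the space in question. This proves a).

For $v=(1,-c)^T$ we have $u=G$. Let $\Phi_{01}$ and $\Phi_{23}$ be the fundamental functions of the pairs $(\lambda_0,\lambda_1)$ and $(\lambda_2,\lambda_3)$, with value $0$ and derivative $1$ at the origin. Since $\Phi_{01}''(0)=\lambda_0+\lambda_1=-c$, the difference $k-\Phi_{01}$ is a multiple of $\Phi$. Thus $G=\Phi'\Phi_{01}-\Phi\Phi_{01}'$ is the function $\rho_0$ of \cite{KRT}. As in Section 6 of that paper,
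\[
G'+cG=\Phi_{01}L_1\Phi-\Phi L_1\Phi_{01}=\Phi_{01}\Phi_{23}=P .
\]
The remaining assertions follow from the definitions.
\end{proof}

\begin{corollary}\label{product}
Let $v$ be the vector of the clamped or of the natural problem, and suppose that $w=T(h_{n-1})\cdots T(h_1)v$ is not zero. Then the problem is uniquely solvable if and only if $w\notin\mathbb Cv$.
\end{corollary}

\begin{proof}
Consider the $L$-splines which vanish at the knots and satisfy $V_g(t_1)\in\mathbb Cv$. Applying Proposition \ref{transfer} from left to right gives $V_g(t_n)\in\mathbb Cw$. Applying it from right to left shows that each vector in $\mathbb Cw$ arises from exactly one such spline.
\end{proof}

\section{An integral inequality}

Let $g\in H^2(0,h)$ with $g(0)=g(h)=0$. Define the real numbers
\begin{gather*}
m_0=\int_0^h|g|^2,\qquad m_2=\int_0^h|g'|^2,\qquad m_4=\int_0^h|g''|^2,\\
m_1=\Im\int_0^hg'\overline g,\qquad m_3=\Im\int_0^hg''\overline{g'} .
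\end{gather*}
For a polynomial $p(\xi)=\sum_{k=0}^4p_k\xi^k$ put $\langle p\rangle=\langle p\rangle_g=\sum p_km_k$. If $q$ is a real polynomial of degree at most $2$, integration by parts gives
\[
\langle q^2\rangle=\int_0^h\Big|q\Big(-i\frac d{dt}\Big)g\Big|^2 .
\]
A polynomial which is nonnegative on $\mathbb R$ is a sum of squares. Therefore $\langle p\rangle\ge0$ whenever $p\ge0$ on $\mathbb R$. Since the squares $q^2$ span all polynomials of degree at most $4$, we also get
\begin{equation}\label{mod}
\langle p(\xi+s)\rangle_g=\langle p(\xi)\rangle_{e^{ist}g}\qquad(s\in\mathbb R).
\end{equation}
Wirtinger's inequality $m_2\ge(\pi/h)^2m_0$ then yields
\begin{equation}\label{wirt}
\langle\xi(\xi-w)\rangle=\Big\langle\Big(\xi-\frac w2\Big)^2-\frac{w^2}4\Big\rangle\ge\Big(\frac{\pi^2}{h^2}-\frac{w^2}4\Big)m_0\qquad(w\in\mathbb R).
\end{equation}

\begin{proposition}\label{energy}
If $Lg=0$ and $g(0)=g(h)=0$, then for every real $\kappa$
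\[
e^{-2\kappa h}J_g(h)-J_g(0)=\langle L(\kappa+i\xi)\rangle_{e^{-\kappa t}g}.
\]
\end{proposition}

\begin{proof}
By a shift it suffices to take $\kappa=0$. We have $\int g'\overline g=im_1$, $\int g''\overline g=-m_2$, and
\[
\int_0^h g'''\overline g=-im_3-\tfrac12\big[|g'|^2\big]_0^h,\qquad
\int_0^h g^{(4)}\overline g=m_4-\big[g''\overline{g'}\big]_0^h .
\]
As $L(z)=z^4-Az^3+\cdots$, we obtain $0=\int (Lg)\overline g=\langle L(i\xi)\rangle-[J_g]_0^h$.
\end{proof}

The constant $C_*$ enters through the next statement, which is an elementary eigenvalue computation. To our recollection, the hyperbolic counterpart of $3\sin x+x\cos x$ occurs in the law of the area swept by planar Brownian motion about its centre of gravity, cf.\ \cite{Du}.

\begin{proposition}\label{ineq}
Let $w$ be real, $|w|h\le C_*$ and $g\neq0$. Then $\langle\xi^3(\xi-w)\rangle\ge0$. Equality is possible only if $|w|h=C_*$ and $g'(0)\ne0$.
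\end{proposition}

\begin{proof}
Conjugating $g$ changes the sign of $m_3$, so we may assume $w\ge0$. We transform the interval to $[-1,1]$; then $w\le x_*$. On the space of admissible functions $\sqrt{m_4}$ is equivalent to the $H^2$ norm, and $m_3$ is weakly sequentially continuous and not identically zero. Hence $m_3/m_4$ attains a positive maximum $1/\omega$. A maximizer $g$ satisfies
\[
\int_{-1}^1 g''\overline{k''}=\frac{\omega}{2i}\int_{-1}^1\big(g''\overline{k'}-g'\overline{k''}\big)
\]
for all admissible $k$. This means that $g^{(4)}=i\omega g'''$, and that $g''=\frac{i\omega}2g'$ at $t=\pm1$.

Thus $g'=\alpha+\beta t+\gamma e^{i\omega t}$. From $\int_{-1}^1g'=0$ we get $\alpha=-\gamma(\sin\omega)/\omega$. The difference of the two boundary conditions gives $\beta=i\gamma\sin\omega$, so $\gamma\neq0$. Their sum then gives
\[
3\sin\omega+\omega\cos\omega=0 .
\]
Therefore $\omega\ge x_*\ge w$, and $m_4\ge wm_3$ for all admissible functions. Equality forces $w=\omega=x_*$ and makes the function a maximizer. For a maximizer $\Im(g'(-1)/\gamma)=-2\sin\omega\ne0$.
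\end{proof}

\section{Invertibility of $R$ for special exponents}

In this section the numbers $\Im\lambda_j$ take at most two values. By reflection we arrange that $\Re c\ge0$. After a shift, and a conjugation if necessary, $\Lambda$ is then of one of two types, the frequencies being listed in any order.

\medskip
\noindent\emph{Type I.} Three frequencies $r_1\le r_2\le r_3$ are real, and the fourth is $r+iw$ with $r,w$ real and $|w|=W$. This includes $W=0$.

\smallskip
\noindent\emph{Type II.} $W>0$, and the frequencies are $x_1\pm\alpha-iW/2$ and $x_2\pm\beta+iW/2$, where $x_1,x_2$ are real, $\alpha,\beta\ge0$ and $d=x_2-x_1\ge0$.

\medskip
We call $\Lambda$ \emph{separated} if it is of type II and $d>\alpha+\beta$. In that case both upper frequencies lie strictly to the right of both lower ones.

The next proposition shows that a suitable exponential weight compensates for arbitrary real parts.

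\begin{proposition}\label{weight}
Let $\Lambda$ be of type I or II. There are $\kappa\in\mathbb R$ and $\theta\in[0,1]$, depending only on $\Lambda$, with $\theta=0$ unless $\Lambda$ is separated, such that the real polynomial
\[
q(\xi)=\Re\big[(1-i\theta)L(\kappa+i\xi)\big]
\]
satisfies $\langle q\rangle_g\ge0$ whenever $Wh\le C_*$. The inequality is strict if $g\ne0$ and $g'(0)=0$.
\end{proposition}

\begin{proof}
1. Let $\Lambda$ be of type I and put $K(z)=(z-r_1)(z-r_2)(z-r_3)$. For $\theta=0$, Taylor's formula gives
\begin{equation}\label{typeI}
q(\xi)=\xi^3(\xi-w)-K'(\kappa)\,\xi(\xi-w)+(\kappa-r)\Big(K(\kappa)-\tfrac12K''(\kappa)\xi^2\Big).
\end{equation}
Let $r_0=(r_1+r_2+r_3)/3$, and choose for $\kappa$ the median of the three numbers $r,r_0,r_2$. Then $\kappa$ lies between any two of them.

Both $r_0$ and $r_2$ belong to the interval on which $K'\le0$. Hence $K'(\kappa)\le0$, and $K(\kappa)$ is a nonnegative multiple of $r_2-\kappa$. Also $-\frac12K''(\kappa)=3(r_0-\kappa)$. Since
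\[
(\kappa-r)(r_2-\kappa)\ge0\quad\text{and}\quad(\kappa-r)(r_0-\kappa)\ge0,
\]
the last term in (\ref{typeI}) is a nonnegative polynomial. By (\ref{wirt}) and $C_*<2\pi$ we obtain $\langle q\rangle\ge\langle\xi^3(\xi-w)\rangle$, and Proposition \ref{ineq} applies.

2. Let $\Lambda$ be of type II. We normalize so that $W=2$ and $m_0=1$. Then $h\le x_*<2.46$. With $X=\xi^2-1$, Wirtinger's inequality gives
\[
y:=\langle X\rangle\ge\frac{\pi^2}{2.46^2}-1>\frac58 .
\]
Moreover $\langle(X-e)^2\rangle\ge(y-e)^2$ for real $e$, because $\langle(X-y)^2\rangle\ge0$.

We take $\kappa=x_1+s_1=x_2-s_2$ with $s_1,s_2\ge0$ and $s_1+s_2=d$. Writing $e_1=s_1^2-\alpha^2$ and $e_2=s_2^2-\beta^2$, we have
\[
L(\kappa+i\xi)=\big(e_1-(\xi+1)^2+2is_1(\xi+1)\big)\big(e_2-(\xi-1)^2-2is_2(\xi-1)\big).
\]
If $d\le\alpha+\beta$, choose $s_1\le\alpha$, $s_2\le\beta$ and $\theta=0$. Then $e_1,e_2\le0$ and
\[
q=\big((\xi+1)^2-e_1\big)\big((\xi-1)^2-e_2\big)+4s_1s_2X\ge X^2+4s_1s_2X ,
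\]
so $\langle q\rangle\ge y^2>0$.

3. If $d>\alpha+\beta$, define $e>0$ by $\sqrt{\alpha^2+e}+\sqrt{\beta^2+e}=d$, and let $s_1,s_2$ be these two square roots. Then $e_1=e_2=e$, $s_1s_2\ge e$ and $e\le d^2/4$. With $\eta=s_2-s_1$ we find
\begin{align*}
\Re L(\kappa+i\xi)&=(X-e)^2+4s_1s_2X-4e,\\
\Im L(\kappa+i\xi)&=2\eta\xi(X-e)+2d(X+e).
\end{align*}
For $d\le3/4$ take $\theta=0$. Then $e\le9/64$, and since $(\frac58+e)^2-4e$ decreases on $[0,\frac9{64}]$,
\[
\langle q\rangle\ge(y-e)^2+4ey-4e=(y+e)^2-4e\ge\Big(\frac{49}{64}\Big)^2-\frac9{16}>0 .
\]
For $d>3/4$ take $\theta=3/(4d)$. Completing the square gives
\[
q=(X-e+\theta\eta\xi)^2-\theta^2\eta^2(X+1)+4s_1s_2X-4e+\tfrac32(X+e).
\]
Since $\theta^2\eta^2\le9/16$ and $y>5/8$, it follows that
\[
\langle q\rangle\ge\frac{15y-9}{16}+e\Big(4y-\frac52\Big)>0 .\qedhere
\]
\end{proof}

At a natural end we have $J_g=-c|g'|^2$. For our argument this has the right sign at $t_n$ but the wrong sign at $t_1$, so the first interval needs separate treatment.

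\begin{proposition}\label{first}
Let $\Re c\ge0$, $h>0$ and $Wh\le\pi$. Then $G(h)\ne0$, and $\mu=G'/G$ satisfies $\Re\mu(h)>0$. If $\Lambda$ is separated, then also $\Re\mu(h)+\Im\mu(h)>0$.
\end{proposition}

\begin{proof}
1. For $z=x+iy$ with $|y|\le\pi/2$ we claim that
\begin{equation}\label{coth}
\Re(z\coth z)\ge y\cot y,\qquad|\Im(z\coth z)|\le|y|,
\end{equation}
and that $\Im(z\coth z)\ge0$ when $x,y\ge0$. By symmetry and continuity let $x,y>0$. The real part is the mean of $x\coth x\ge1$ and $y\cot y\le1$ with weights proportional to $\sinh^2x$ and $\sin^2y$. With $s=(\sin2y)/(2y)$, the imaginary part is
\[
y\,\frac{\sinh2x-2xs}{\cosh2x-\cos2y}.
\]
Here $0\le s\le1$ and $s\ge\cos2y$. The inequalities $0\le\sinh2x-2xs\le\cosh2x-s$ are linear in $s$ and hold for $s=0$ and $s=1$. The claim follows.

2. Normalize so that $h=1$ and $W\le\pi$. Then $|\Im a|,|\Im b|\le\pi/2$, so $P\neq0$ on $(0,1]$. The four numbers $c\pm a\pm b$ are differences of frequencies, whence $|\Im a|+|\Im b|+|\Im c|\le\pi$. By (\ref{coth}), the function $H=P'/P=a\coth at+b\coth bt$ satisfies on $(0,1]$
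\[
\Re H(t)\ge\pi\cot\frac{\pi t}2\ge f(t):=\frac{\pi^2}2(1-t),\qquad|\Im(c+H(t))|\le\pi .
\]
Proposition \ref{transfer} gives $\mu+c=P/G$. Hence $\mu\sim3/t$ as $t\to0$, and
\[
\mu'=(\mu+c)(H-\mu).
\]
As long as $\Re\mu>f$, the function $|G|$ increases, so $G$ cannot reach zero. Suppose that there is a first point of $(0,1]$ with $\Re\mu=f$. At this point
\[
\Re\mu'=(f+\Re c)(\Re H-f)-\Im(\mu+c)\Im(H-\mu)\ge-\tfrac14\big(\Im(c+H)\big)^2\ge-\frac{\pi^2}4>f',
\]
which is impossible. So $\Re\mu>f\ge0$ on $(0,1]$.

3. Let $\Lambda$ be separated, and suppose that there is a first point of $(0,1]$ with $\arg\mu=-\pi/4$. With $\varrho=|\mu|$ we have at this point
\begin{equation}\label{arg}
(\arg\mu)'=\Im\frac{\mu'}{\mu}=\Im H-\Im c+\frac \varrho{\sqrt2}+\frac{\Re(cH)+\Im(cH)}{\sqrt2\,\varrho}.
\end{equation}
If $\lambda_0,\lambda_1$ lie on the same horizontal line, then $\Re c\ge0$ forces $c=d+iW$. Also $a,b$ are real, so $H\ge2/t\ge2$. Then (\ref{arg}) is at least
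\[
-W+\frac{\varrho}{\sqrt2}+\frac{\sqrt2\,W}{\varrho}\ge2\sqrt W-W>0.
\]
Otherwise $c$ is real and nonnegative, and $a,b$ lie in the first quadrant up to sign. By step 1, $H$ lies in the closed first quadrant, and (\ref{arg}) is again positive. In both cases this contradicts the choice of the point.
\end{proof}

\begin{theorem}\label{twolines}
Parts a) and b) of Theorem \ref{main} hold if the numbers $\Im\lambda_j$ take at most two values.
\end{theorem}

\begin{proof}
Suppose that $g\ne0$ solves the homogeneous problem. With $\kappa,\theta$ from Proposition \ref{weight} put
\[
F_j=e^{-2\kappa t_j}\Re\big[(1-i\theta)J_g(t_j)\big].
\]
Propositions \ref{energy} and \ref{weight} show that $F_1\le F_2\le\dots\le F_n$. Let $[t_k,t_{k+1}]$ be the first interval on which $g$ is not identically zero.

If $k>1$, or if the problem is clamped, then $g'(t_k)=0$. So $F_k=0$, and the strict inequality in Proposition \ref{weight} gives $F_{k+1}>0$.

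If $k=1$ and the problem is natural, note that $T(h_1)(1,-c)^T=(G(h_1),G'(h_1))^T$. By Propositions \ref{transfer} and \ref{first}, $J_g(t_2)$ is a positive multiple of $\mu(h_1)$, and $F_2>0$.

Thus $F_n>0$ in all cases. But $F_n=0$ for the clamped problem. For the natural problem
\[
F_n=-e^{-2\kappa t_n}(\Re c+\theta\Im c)|g'(t_n)|^2\le0,
\]
because $\theta>0$ only for separated $\Lambda$, and then $\Im c\ge0$ by step 3 above. This is a contradiction.
\end{proof}

\section{Invertibility of $R$ in the general case}

The following statement is a form of Bochner's tube theorem \cite{Bo}. We include the standard argument by analytic discs because the base of our tube is not open.

\begin{proposition}\label{tube}
Let $F$ be entire on $\mathbb C^N$ and $v_1,\dots,v_m\in\mathbb R^N$. Suppose that $F(x+isv_k)\ne0$ for all $x\in\mathbb R^N$, $0\le s\le1$ and $1\le k\le m$. Then $F(x+i\sum s_kv_k)\ne0$ whenever $x\in\mathbb R^N$, $s_k\ge0$ and $\sum s_k\le1$.
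\end{proposition}

\begin{proof}
First let $\sum s_k<1$. Choose smooth functions $\varphi_k$ on the unit circle with values in $[0,1]$, disjoint supports and mean values $s_k$. Let $z_k$ be holomorphic in the unit disc and continuous on its closure, with $\Im z_k=\varphi_k$ on the circle and $z_k(0)=is_k$. For $0\le r\le1$ the function
\[
\zeta\mapsto F\Big(x+r\sum z_k(\zeta)v_k\Big)
\]
has no zero on the circle, and for $r=0$ it is constant. By the argument principle it has no zero in the disc. Now take $r=1$ and $\zeta=0$.

Let $\sum s_k=1$. We may assume that all $s_k>0$ and $m\ge2$. The set
\[
U=\Big\{z\in\mathbb C^m:\ \sum z_k=i,\ \Im z_k>0\text{ for all }k\Big\}
\]
is a convex open subset of a complex affine space. For $0<r<1$ the function $F(x+r\sum z_kv_k)$ has no zero on $U$. By Hurwitz's theorem its limit as $r\to1$ either has no zero on $U$ or vanishes identically. The latter is excluded, since the limit tends to $F(x+iv_1)\ne0$ as $z\to(i,0,\dots,0)$.
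\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For a) and b) fix the knots. Let $F(\Lambda)$ be the determinant of the $n+2$ interpolation and end conditions in the basis (\ref{basis}). It is an entire function of $\Lambda\in\mathbb C^4$. Put
\[
W_0=\frac{C_*}{\max h_j}\ \text{ in case a)},\qquad
W_0=\min\Big\{\frac{C_*}{\max h_j},\frac\pi{h_1},\frac\pi{h_{n-1}}\Big\}\ \text{ in case b)}.
\]
The hypothesis on $\Lambda$ is $W\le W_0$. After a shift we may assume $\min_j\Im\lambda_j=0$.

For $k=1,2,3$ let $v_k\in\mathbb R^4$ have the entry $W_0$ in the positions of the $k$ largest of the numbers $\Im\lambda_j$, with ties broken in a fixed order, and $0$ elsewhere. Then
\[
\Im\Lambda=s_1v_1+s_2v_2+s_3v_3,\qquad s_k\ge0,\qquad s_1+s_2+s_3=W/W_0\le1 .
\]
Theorem \ref{twolines} gives $F(x+isv_k)\ne0$ for $x\in\mathbb R^4$ and $0\le s\le1$. By Proposition \ref{tube}, $F(\Lambda)\ne0$. Since $C_*<2\pi$, condition (\ref{cond}) holds, so in case b) the matrix $R$ is defined and invertible.

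For c) we may assume $\lambda_j=i\omega_j$ with $0\le\omega_j\le W$. The polynomial $L(i\xi)=\prod(\xi-\omega_j)$ is affine in each $\omega_j$. It is therefore a convex combination of the polynomials $p_k=\xi^k(\xi-W)^{4-k}$, $0\le k\le4$.

Let $Wh<C_*$ and $g\ne0$. Then $\langle p_4\rangle=m_4>0$, and $\langle p_3\rangle>0$ by Proposition \ref{ineq}. By (\ref{mod}) the same holds for $p_0$ and $p_1$. Finally $\langle p_2\rangle\ge\langle\xi(\xi-W)\rangle^2/m_0>0$ by (\ref{wirt}).

Proposition \ref{energy} with $\kappa=0$ now shows that $\Re J_g(t_n)>\Re J_g(t_1)$ for every nonzero $L$-spline vanishing at the knots. For a natural spline both sides are zero, because $\Re c=0$.
\end{proof}

\section{Singular matrices and the critical step}

When $Y$ is real-valued, the critical step of an individual operator can be read off from $Y''$. This is the case if $L$ has real coefficients. By Proposition \ref{transfer} b) it is also the case if all $\lambda_j$ have the same real part.

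\begin{theorem}\label{individual}
Suppose that $Y$ is real-valued, and let $\delta_*\in(0,\infty]$ be the least positive zero of $Y''$.

a) If $h_j<\delta_*$ for all $j$, then the clamped problem is uniquely solvable. So is the natural problem if $\Re c=0$.

b) Suppose that $\delta_*<\infty$ and that $Y''$ changes sign at $\delta_*$. For every $\varepsilon>0$ and all sufficiently large $n$ there is an equidistant mesh with $n$ knots and step in $(\delta_*,\delta_*+\varepsilon)$ on which neither problem is uniquely solvable.
\end{theorem}

\begin{proof}
Since $Y''\sim x^2$ at the origin, $Y,Y',Y''$ are positive on $(0,\delta_*)$. Let $(p,q)\neq(0,0)$ with $\Re(q\overline p)\ge0$, and let $(p_1,q_1)^T=T(h)(p,q)^T$ with $0<h<\delta_*$. Then
\[
\Re(q_1\overline{p_1})=Y'Y''|p|^2+YY'|q|^2+(Y'^2+YY'')\Re(q\overline p)>0 .
\]
In both cases of a) the vector $v$ has $\Re(q\overline p)=0$. So a) follows from Corollary \ref{product}.

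For b), make $\varepsilon$ so small that $Y>0$, $Y'>0$ and $Y''<0$ on $(\delta_*,\delta_*+\varepsilon)$. For $h$ in this interval put
\[
k=\sqrt{-Y''(h)/Y(h)},\qquad \varphi=\arctan\frac{kY(h)}{Y'(h)}.
\]
Then $T(h)^N$ is a positive multiple of
\begin{equation}\label{rot}
\begin{pmatrix}\cos N\varphi&k^{-1}\sin N\varphi\\-k\sin N\varphi&\cos N\varphi\end{pmatrix}.
\end{equation}
The angle $\varphi$ is positive, continuous in $h$, and tends to $0$ as $h\downarrow\delta_*$. For every large $N=n-1$ we can therefore choose $h$ with $N\varphi=\pi$. Then $T(h)^N$ is a nonzero multiple of the identity, and Corollary \ref{product} applies to both problems.
\end{proof}

\begin{example}
For $\Lambda=(0,0,i\omega,-i\omega)$ with $\omega>0$, one of the motivating examples in \cite{KRT}, we have $c=0$ and $Y''=P=x(\sin\omega x)/\omega$. The critical step for both problems is $\pi/\omega=2\pi/W$.
\end{example}

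The smaller constant $C_*$ appears when three frequencies coincide.

\begin{proof}[Proof of Theorem \ref{sharp}]
We may assume $W=2$. Then $a=0$, $b=c=i$, and $Y''+Y=x\sin x$ with $Y(0)=Y'(0)=0$. Hence
\begin{align*}
4Y&=x(\sin x-x\cos x),\\
4Y'&=(1+x^2)\sin x-x\cos x,\\
4Y''&=x(3\sin x+x\cos x).
\end{align*}
So $\delta_*=x_*=C_*/W$. The zero is simple, because $4\cos x-x\sin x<0$ on $(\pi/2,\pi)$. Part a) now follows from Theorem \ref{individual}.

For b), observe that $T(x)$ is invertible for every $x>0$, since
\[
16\det T(x)=(\sin x-x\cos x)^2+x^2(x^2-\sin^2x)>0 .
\]
Let $v=(1,-c)^T$, $(p,q)^T=T(h_0)v$ and $N=n-3$. By Corollary \ref{product}, $R$ is singular if and only if
\[
(c,1)\,T(h_0)\,T(h)^N\,T(h_0)v=0 .
\]
As $Y$ is real and $c$ is imaginary, $(c,1)T(h_0)=(\overline q,\overline p)$. For $h$ slightly larger than $x_*$, formula (\ref{rot}) turns this condition into
\[
2\Re(p\overline q)\cos N\varphi+\big(k^{-1}|q|^2-k|p|^2\big)\sin N\varphi=0 .
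\]
The left side is real and continuous in $h$. It equals $-2\Re(p\overline q)$ when $N\varphi=\pi$, and $2\Re(p\overline q)$ when $N\varphi=2\pi$. For all large $N$ both values of $N\varphi$ are attained in any prescribed interval $(x_*,x_*+\varepsilon)$. Hence the left side has a zero in that interval.
\end{proof}

\end{document}
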